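# Randomized algorithms for robust control at small risk levels using potential theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized methods of robustness analysis and synthesis use on the order of $1/\alpha$ sampled plants to certify a risk level $\alpha$, and for arbitrary costs this is unavoidable. It is shown here that some basic nonconvex costs of linear control need far fewer samples once an accuracy $\varepsilon$ is conceded. The uncertain parameters are assumed independent, with uniformly smooth and positive densities on intervals. The main result is a dimension-free inequality that bounds the extreme quantiles of a plurisubharmonic function in terms of its moderate quantiles and an upper bound on a complex neighbourhood. It has two consequences.

First, let the closed-loop matrix be affine in the parameters, with median norm at most $b$ and sensitivity $\sigma\le b$, and let $\varepsilon\le1$. Then $\lceil\lg(1/\delta)\rceil$ samples locate the rightmost pole to accuracy $\varepsilon b$, with confidence $1-\delta$, at a risk level as small as $\exp[-c(b/\sigma)^{\varepsilon/4}]$. Second, for any linear fractional model with a stable nominal loop, the disc margin is certified within a factor $e^{\varepsilon}$ by $\alpha^{-O(e^{-2\varepsilon})}$ samples, up to a confidence factor. Both results extend to synthesis over families of finite VC-dimension. Lower bounds of the same form hold for every algorithm that uses only values of the cost. The constants obtained are large.

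*Keywords:* Robust control; Randomized algorithms; Rare events; Interval matrices; Plurisubharmonic functions

## 1. Introduction

Checking the stability of an interval matrix is NP-hard (Nemirovskii, 1993), and so is computing the structured singular value (Braatz, Young, Doyle, & Morari, 1994). Randomized algorithms avoid this obstacle by ignoring an exceptional set of plants of probability $\alpha$. The worst of about $\alpha^{-1}\ln(1/\delta)$ random plants is, with confidence $1-\delta$, at least as bad as every plant outside such a set (Khargonekar & Tikku, 1996; Tempo, Bai, & Dabbene, 1997). Vidyasagar (2001) built a theory of controller synthesis around three notions of a near optimum, involving an accuracy $\varepsilon$, a level $\alpha$, or both. He also observed that the factor $1/\alpha$ cannot be improved for general costs.

This factor has persisted. It appears in the convex scenario approach (Campi & Garatti, 2008) and in refined VC bounds (Alamo, Tempo, & Camacho, 2009). Margin-based bounds (Lauer, 2024) are also polynomial in $1/\alpha$. An important exception is the work of Nemirovski and Shapiro (2006), who obtain logarithmic dependence by sampling an amplified distribution. They require the safe set to be convex in the uncertainty, which stability regions generally are not.

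The aim of this paper is to determine how accuracy can be exchanged for level without convexity. Throughout, the parameters are independent, with densities that are regular in the sense of Definition 1. Put $L=\ln(1/\alpha)$. It is shown that $O(\alpha^{-\gamma}\ln(2/\delta))$ samples suffice in the following two problems.

1. *Location of the closed-loop poles.* Let the state matrix be affine in the parameters, with median norm at most $b$ and sensitivity $\sigma$. For accuracy $\varepsilon b$ with $\varepsilon\le 1$, one can take $\gamma=C_1(\sigma^2L/b^2)^{\varepsilon/7}$. No assumption is made on normality or on the conditioning of eigenvectors.
2. *Disc margin under linear fractional uncertainty.* For accuracy within a factor $e^{\varepsilon}$, one can take $\gamma=C_2e^{-2\varepsilon}$. No bound on norms or sensitivities is needed.

The constants depend on neither the system order nor the number of parameters. Section 8 shows that neither exponent can be improved, apart from its numerical constants, by any algorithm that only evaluates the cost.

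The closest mathematical results are the dimension-free Remez inequalities for log-concave measures of Carbery and Wright (2001), Nazarov, Sodin, and Volberg (2003a), and Fradelizi (2009). For log-concave priors they imply $\gamma=4e^{-\varepsilon}$ in the second problem; see Section 3.1 of Fradelizi's paper. The squared rate is classical for norms of Gaussian vectors, and for complex Gaussian parameters it follows from the hypercontractivity of Janson (1983). Local Remez inequalities (Brudnyi, 1999; Nazarov, Sodin, & Volberg, 2003b) use a bound on a complex ball containing the whole parameter set. For large interval matrices a useful bound is available only on much smaller balls, and this is the case that Theorem 1 is designed to handle.

The proof borrows several ideas. Applying a one-variable inequality along a triangular transport map goes back to Bourgain (1991). Coordinatewise accounting of entropy is due to Marton (1996) and Talagrand (1996b), and Lemma 2 uses a Calderón–Zygmund stopping argument. The additional step is a preliminary motion along cubic curves, after which entropy decays quadratically along the transport.

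## 2. Paradigm of the robustness problem

The plant depends on a vector $x\in X=[-1,1]^N$ with prior $P$. The symbol $|\cdot|$ denotes the Euclidean norm, $\|\cdot\|$ the induced matrix norm, and $\lg$ the binary logarithm.

**Definition 1.** A probability measure on $[-1,1]$ is *$\kappa$-regular* if it has a positive $C^2$ density $w$ with $|(\ln w)'|\le\kappa$ and $|(\ln w)''|\le\kappa$. The prior $P$ is $\kappa$-regular if it is a product of such measures, not necessarily identical.

The uniform prior has $\kappa=0$. Truncated Gaussian and smooth multimodal priors also qualify. From now on $P$ is $\kappa$-regular.

Write $\rho(A)$ for the spectral radius of $A$, and $a(A)$ for the largest real part of its eigenvalues. The first cost is the *pole location*

$$u(x)=\max_{E\in\mathcal E}a(A(x)+E),\qquad A(x)=A_0+\sum_{i=1}^N x_iA_i, \tag{2.1}$$

where $\mathcal E$ is a nonempty compact set of complex matrices. In discrete time, $a$ is replaced by $\rho$. If $\mathcal E=\{0\}$, then $u(x)<0$ means that $A(x)$ is Hurwitz. If $\mathcal E=\{FZH:\|Z\|\le1\}$, then $u(x)<0$ means that, in addition, $\|H(sI-A(x))^{-1}F\|_\infty<1$ (Hinrichsen & Pritchard, 1986).

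The second cost is the *logarithmic loop gain*

$$u(x)=\ln\max_{M\in\mathcal M}\rho(M\Delta(x)), \tag{2.2}$$

where $\mathcal M$ is nonempty and compact and $\Delta(x)$ is linear in $x$. Repeated parameters are allowed. Suppose $\mathcal M$ is the closure of the frequency response of a stable proper rational system. Then $e^{-u(x)}$ is the *disc margin*: the loop closed by $\lambda\Delta(x)$ is stable for all complex $|\lambda|<e^{-u(x)}$. This is a lower bound, possibly a conservative one, for the margin with $\lambda$ real.

A function $u:\mathbb C^N\to[-\infty,\infty)$ is *plurisubharmonic* if it is upper semicontinuous and satisfies the sub-mean value inequality on every complex line. Its composition with a polynomial curve is subharmonic or identically $-\infty$.

Both costs, evaluated at complex $x$, are plurisubharmonic. Indeed, $\ln\rho$ of a holomorphic matrix function is plurisubharmonic (Vesentini, 1968). Hence so are $\rho$ and $a(A)=\ln\rho(e^A)$. The maxima over compact sets are continuous and inherit the sub-mean value inequality.

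## 3. Types of near maxima

Let $0<\alpha\le1/2$. The *cost at level $\alpha$* is

$$u_\alpha=\inf\{q:P\{u>q\}\le\alpha\}.$$

**Definition 2.** A number $\hat u\le\sup_Xu$ is a *Type 2 near maximum to level $\alpha$* if $P\{u>\hat u\}\le\alpha$. It is a *Type 3 near maximum to accuracy $\varepsilon$ and level $\alpha$* if $P\{u>\hat u+\varepsilon\}\le\alpha$.

These are the notions of Vidyasagar (2001), applied to $-u$. His Type 3 also lets $\hat u$ exceed the supremum by $\varepsilon$, which only changes the accuracy by a factor of two. For the cost (2.1), a Type 3 near maximum with $\hat u+\varepsilon<0$ certifies that the specification fails with probability at most $\alpha$.

## 4. A general approach to randomized algorithms

### 4.1. The extrapolation property

**Definition 3.** The cost $u$ *extrapolates from level $\beta$ to level $\alpha$ with accuracy $\varepsilon$* if, for every real $q$,

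$$P\{u>q\}\le\beta\quad\Longrightarrow\quad P\{u>q+\varepsilon\}\le\alpha. \tag{4.1}$$

The property is useful when $\beta$ is much larger than $\alpha$. It is assumed in this section and proved in Sections 5–7.

### 4.2. An algorithm for analysis

**Algorithm 1.** *Draw $m\ge\ln(1/\delta)/\ln[1/(1-\beta)]$ independent plants $x^1,\dots,x^m$ from $P$, and return $\hat u=\max_ju(x^j)$. If (4.1) holds, then with confidence $1-\delta$ this is a Type 3 near maximum to accuracy $\varepsilon$ and level $\alpha$.*

To see this, note that each sample satisfies $u(x^j)\ge u_\beta$ with probability at least $\beta$. Thus $\hat u\ge u_\beta$ except with probability at most $(1-\beta)^m\le\delta$. Now apply (4.1).

### 4.3. An algorithm for synthesis

Let the cost $u(x,y)$ also depend on a controller $y\in Y$, and suppose (4.1) holds for every $y$. Let $d<\infty$ bound the VC-dimension of the sets $\{x:u(x,y)\ge q\}$, where $y\in Y$ and $q\in\mathbb R$. The usual measurability conditions of VC theory are assumed.

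**Algorithm 2.** *Draw*

$$m\ge\max\left\{\frac4\beta\lg\frac2\delta,\ \frac{8d}\beta\lg\frac{13}\beta\right\} \tag{4.2}$$

*independent plants, and put $\hat u(y)=\max_ju(x^j,y)$. With confidence $1-\delta$, the bound $u_\alpha(y)\le\hat u(y)+\varepsilon$ holds for all $y$ simultaneously. With confidence $1-\delta-m\alpha$, any minimizer $\hat y$ of $\hat u$ satisfies*

$$u_\alpha(\hat y)\le\inf_{y\in Y}u_\alpha(y)+\varepsilon. \tag{4.3}$$

By Blumer, Ehrenfeucht, Haussler, and Warmuth (1989), condition (4.2) ensures, with confidence $1-\delta$, that every set in the class with probability above $\beta$ contains a sample. If $P\{u(\cdot,y)>\hat u(y)\}>\beta$, then for some $q>\hat u(y)$ the set $\{u(\cdot,y)\ge q\}$ would violate this. The first claim therefore follows from (4.1).

For each fixed $y$, the union bound gives $\hat u(y)\le u_\alpha(y)$ with probability at least $1-m\alpha$. Taking a minimizing sequence for $u_\alpha$ shows that $\inf\hat u\le\inf u_\alpha$ with at least this probability. This proves (4.3).

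Thus, when $m\alpha$ is small, Algorithm 2 yields a near minimizer of $u_\alpha$ of Type 1 in Vidyasagar's terminology, with no exceptional set of controllers. The effort of minimizing $\hat u$ is not addressed here. The first claim remains valid however the controller is found.

## 5. A sufficient condition for extrapolation

### 5.1. The main inequality

**Theorem 1.** *For each $\kappa$ there is a constant $C\ge3$ with the following property. Let $P$ be $\kappa$-regular, let $0<\alpha\le\beta\le1/2$, and put $L=\ln(1/\alpha)$ and $h=\ln(1/\beta)$. Let $u$ be plurisubharmonic on $\mathbb C^N$, let $G\subseteq X$ be a Borel set, let $R>C\sqrt L$, and let $q<B$ be real. Suppose that*

*(i) $u(x+v)\le B$ whenever $x\in G$, $v\in\mathbb C^N$ and $|v|\le R$;*

*(ii) $P\{u>q\}\le\beta$.*

*Then*

$$P\{x\in G:u(x)>q+\theta(B-q)\}\le\alpha,\qquad \theta=\frac{C+\frac12\ln(L/h)}{\ln\big(R/(C\sqrt L)\big)}. \tag{5.1}$$

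**Remarks.** The dimension $N$ does not appear. In particular, $R$ may be much smaller than the diameter $2\sqrt N$ of $X$. No Lipschitz property of $u$ is assumed.

The proof moves a bad set of probability $\alpha$ along short polynomial curves until its distribution is close to $P$ in relative entropy. Lemma 1 shows that $u$ can seldom fall much along such curves, and Lemma 2 constructs them.

### 5.2. An estimate in one complex variable

The following is a version of the classical two-constants theorem.

**Lemma 1.** *Let $f$ be subharmonic on $\mathbb C$, with $f\le1$ on $|s|\le S$, where $S\ge2$. Let $0\le c<1$ and $0<\tau\le1$. Suppose that at some $s_0\in[0,1]$,*

$$f(s_0)>c+\frac{\ln(8e/\tau)}{\ln S}.$$

*Then $\{s\in[0,1]:f(s)\le c\}$ has Lebesgue measure at most $\tau$.*

**Proof.** Otherwise this set contains a compact set $E$ of measure $\ell\ge\tau$. Consider the Green potential

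$$U(s)=\frac1\ell\int_E\ln\left|\frac{S^2-sy}{S(s-y)}\right|dy,\qquad |s|\le S.$$

It is harmonic off $E$ and vanishes on $|s|=S$. The mean of $\ln(1/|s-y|)$ over $E$ is at most its mean over an interval of length $\ell$ centred at a real point $s$, which equals $\ln(2e/\ell)$. Also $|S^2-sy|/S\le2S$. Hence

$$U\le M:=\ln(4eS/\ell).$$

Since $|s_0-y|\le1$ on $E$, we have $U(s_0)\ge\ln[(S^2-1)/S]\ge\ln(S/2)$.

The function $f+(1-c)U/M$ is subharmonic in the disc off $E$. Its upper limits at $E$ and at the circle are at most 1. The maximum principle gives

$$f(s_0)\le c+(1-c)\left(1-\frac{\ln(S/2)}M\right)=c+(1-c)\frac{\ln(8e/\ell)}M\le c+\frac{\ln(8e/\tau)}{\ln S},$$

a contradiction. □

### 5.3. Moving a single parameter

Write $D(\nu\|\mu)$ for relative entropy.

**Lemma 2.** *For each $\kappa$ there is a constant $K\ge1$ with the following property. Let $\mu$ be $\kappa$-regular on $[-1,1]$, and let $x$ have a law $\nu$ with $D:=D(\nu\|\mu)<\infty$. Let $\xi$ be uniform on $[-1,1]$ and independent of $x$. From $\nu$, $x$ and $\xi$ one can construct a polynomial $x(s)$ of degree at most three such that:*

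*(a) $x(0)=x$, and $x(\cdot)$ is nonconstant with probability at most $KD$. Moreover, $|x(s)-x|\le40S^3$ whenever $|s|\le S$ and $S\ge1$.*

*(b) For each fixed $s\in[2/3,1]$ one can write $x(s)=p+v$, where $p$ and $v$ are functions of $x(s)$, and*

$$\mathbb E v^2\le KD,\qquad D\big(\mathrm{law}(p+tv)\,\|\,\mu\big)\le Kt^2D\quad(0\le t\le1/2). \tag{5.2}$$

**Proof.** Here $\lesssim$ denotes inequality up to a factor depending only on $\kappa$. The density $w$ of $\mu$ lies between $e^{-2\kappa}/2$ and $e^{2\kappa}/2$. Put $g=d\nu/d\mu$ and $\phi(r)=r\ln r-r+1\ge0$, so that $D=\int\phi(g)\,d\mu$.

*Step 1: locating the places where $g$ is small.* Call a dyadic subinterval $I$ of $[-1,1]$ *thin* if $\nu(I)<\mu(I)/2$. The whole interval is not thin. Let $\mathcal J$ consist of the maximal intervals among the parents of thin intervals, and let $\Omega$ be their union.

The members of $\mathcal J$ are disjoint, apart from endpoints. None is thin, since otherwise its parent would contradict maximality. Outside $\Omega$, dyadic differentiation gives $g\ge1/2$ almost everywhere.

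Each $J\in\mathcal J$ has a thin child $I$, and $\mu(J)\lesssim\mu(I)$. Since $\phi$ is convex and decreases on $[0,1]$, Jensen's inequality gives $\int_I\phi(g)\,d\mu\ge\phi(1/2)\mu(I)$. Summing over $J$ bounds $\mu(\Omega)$. Together with $r\le\phi(r)+e-1$, this gives

$$\mu(\Omega)\lesssim D,\qquad\nu(\Omega)\le D+(e-1)\mu(\Omega)\lesssim D. \tag{5.3}$$

*Step 2: filling these places.* Let $\psi(z)=3z-4z^3$. It maps $[-1,1]$ into itself. It also maps $[-1/2,1/2]$ bijectively onto $[-1,1]$, with $0\le\psi'\le3$ there.

If $x\notin\Omega$, set $x(s)\equiv x$. If $x\in J=[j-r,j+r]\in\mathcal J$, write $x=j+r\psi(z_0)$ with $|z_0|\le1/2$, and set

$$x(s)=j+r\,\psi\big((1-s)z_0+s\xi\big). \tag{5.4}$$

For $|s|\le S$, the argument of $\psi$ has modulus at most $2S$. Thus $|x(s)-x|\le6S+32S^3+1\le40S^3$. With (5.3), this proves (a).

Fix $s\in[2/3,1]$. Given $x\in J$, the argument of $\psi$ is uniform on a subinterval of $[-1,1]$ that contains $[-1/2,1/2]$. So $x(s)$ stays in $J$, and has a conditional density at least $1/(3|J|)$ throughout $J$.

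Let $\tilde\nu$ be the law of $x(s)$, and put $\tilde g=d\tilde\nu/d\mu$. Since no $J\in\mathcal J$ is thin, $\tilde g\gtrsim1$ on $\Omega$. Also $\tilde g=g$ off $\Omega$, and $\tilde\nu(\Omega)=\nu(\Omega)$. It follows that

$$\chi:=\int\frac{(1-\tilde g)^2}{\tilde g}\,d\mu\lesssim D. \tag{5.5}$$

Indeed, on $\Omega$ the integrand is at most $1/\tilde g+\tilde g$, and (5.3) applies. Off $\Omega$, use $(1-r)^2/r\le6(\sqrt r-1)^2\le6\phi(r)$ for $r\ge1/2$.

*Step 3: transport.* Let $F_\mu$ and $F_{\tilde\nu}$ be the distribution functions, and put $T=F_{\tilde\nu}^{-1}\circ F_\mu$. This is an increasing homeomorphism of $[-1,1]$ carrying $\mu$ to $\tilde\nu$. It is Lipschitz because $\tilde g\gtrsim1$.

Put $V(z)=T(z)-z$, $p=T^{-1}(x(s))$ and $v=V(p)$. Then $p$ has law $\mu$. By the Cauchy–Schwarz inequality,

$$|V(z)|\lesssim|F_\mu(Tz)-F_\mu(z)|=|F_\mu(Tz)-F_{\tilde\nu}(Tz)|\le\int|1-\tilde g|\,d\mu\le\sqrt\chi.$$

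This proves the first part of (5.2). Next, almost everywhere,

$$V'(z)=\frac{w(z)}{w(Tz)}\left(\frac1{\tilde g(Tz)}-1\right)+\left(\frac{w(z)}{w(Tz)}-1\right).$$

The last term has modulus $\lesssim|V(z)|$, and $\int(1/\tilde g-1)^2d\tilde\nu=\chi$. Hence $\int(V')^2d\mu\lesssim\chi$.

For $0\le t\le1/2$, the map $z\mapsto z+tV(z)$ is a Lipschitz bijection of $[-1,1]$ with derivative at least $1/2$. Change variables, and then use Taylor's formula and the bound $-\ln(1+r)\le-r+r^2$ for $r\ge-1/2$:

$$\begin{aligned}D\big(\mathrm{law}(p+tv)\|\mu\big)&=\int\big[\ln w(z)-\ln w(z+tV)-\ln(1+tV')\big]\,d\mu\\&\le-t\int_{-1}^1(wV)'\,dz+t^2\int\Big[\frac\kappa2V^2+(V')^2\Big]d\mu.\end{aligned}$$

The first integral on the last line vanishes because $V(\pm1)=0$. The second is $\lesssim\chi\lesssim D$. □

### 5.4. Proof of Theorem 1

Take $C=600\sqrt K$. Replacing $u$ by $(u-q)/(B-q)$, we may assume $q=0$ and $B=1$. If $\theta\ge1$, the conclusion follows from (i), so let $\theta<1$. Then $\Lambda:=R/(C\sqrt L)>e^C>8$. Put

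$$\lambda=\sqrt{\frac h{4KL}}\le\frac12,\qquad\theta_1=\frac{3\ln(960e)}{\ln\Lambda},\qquad\theta_2=\frac{\ln(320e/\lambda)}{\ln\Lambda}.$$

The choice of $C$ ensures that $\theta_1+\theta_2\le\theta$.

Suppose that $W=\{x\in G:u(x)>\theta\}$ has $P(W)>\alpha$. Let $x$ have the law $P$ conditioned on $W$. Write $\mu_i$ for the factors of $P$. Let $\nu_i$ be the conditional law of $x_i$ given $x_1,\dots,x_{i-1}$, and put $D_i=D(\nu_i\|\mu_i)$. The chain rule gives

$$\sum_i\mathbb ED_i=\ln(1/P(W))\le L. \tag{5.6}$$

Take independent uniform variables $\xi_i$, independent of $x$. Let $\mathcal F_i$ be generated by $x_j,\xi_j$ for $j\le i$. Apply Lemma 2 to coordinate $i$ conditionally on $\mathcal F_{i-1}$. Its explicit construction depends measurably on the conditioning. This yields a random polynomial curve $x(s)$ in $\mathbb C^N$ with $x(0)=x$.

*The cubic stage.* By Lemma 2(a), (5.6) and Markov's inequality, with probability at least $39/40$ no more than $40KL$ coordinates are nonconstant. On this event,

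$$|x(s)-x|\le40\Lambda\sqrt{40KL}\le R/2\qquad\text{for }|s|\le\Lambda^{1/3}.$$

So $u(x(s))\le1$ on this disc, while $u(x(0))>\theta_2+\theta_1$. Apply Lemma 1 with $S=\Lambda^{1/3}$, $c=\theta_2$ and $\tau=1/120$. It shows that $u(x(s))>\theta_2$ on at least $39/40$ of the interval $[2/3,1]$. By Fubini's theorem, there is a nonrandom $s\in[2/3,1]$ such that, with probability at least $38/40$,

$$u(x(s))>\theta_2\quad\text{and}\quad|x(s)-x|\le R/2. \tag{5.7}$$

*The linear stage.* Fix this $s$, and use Lemma 2(b) in each coordinate to write $x(s)=p+v$. Then $\mathbb E|v|^2\le KL$. With probability at least $37/40$, both (5.7) and $|v|\le\sqrt{40KL}$ hold. On this event,

$$|p+tv-x|\le R/2+2\Lambda\sqrt{40KL}\le R\qquad\text{for complex }|t|\le\Lambda.$$

Apply Lemma 1 to $t\mapsto u(p+tv)$, with $s_0=1$, $S=\Lambda$, $c=0$ and $\tau=\lambda/40$. The function is positive on at least $39/40$ of $[0,\lambda]$. Hence there is a nonrandom $t\in[0,\lambda]$ for which the law $Q$ of $p+tv$ satisfies

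$$Q\{u>0\}\ge0.9. \tag{5.8}$$

*The entropy of $Q$.* The first $i-1$ coordinates of $p+tv$ are $\mathcal F_{i-1}$-measurable. The chain rule, convexity of relative entropy and (5.2) therefore give

$$D(Q\|P)\le\sum_i\mathbb E\,D\big(\mathrm{law}(p_i+tv_i\mid\mathcal F_{i-1})\,\|\,\mu_i\big)\le K\lambda^2L=h/4.$$

On the other hand, $P\{u>0\}\le e^{-h}$. The binary entropy of a number in $[0.9,1]$ is below $0.33$. The data processing inequality, applied to the event in (5.8), thus gives $D(Q\|P)\ge0.9h-0.33$. Since $h\ge\ln2$, this exceeds $h/4$, a contradiction. □

## 6. Robust stabilization and $H_\infty$ performance

Consider the cost (2.1), with either $a$ or $\rho$. Let $\sigma,b>0$ satisfy

$$\Big\|\sum_iv_iA_i\Big\|\le\sigma|v|\ \ \forall v\in\mathbb C^N,\qquad P\{\|A(x)\|\le b\}\ge\frac12,\qquad\max_{E\in\mathcal E}\|E\|\le b. \tag{6.1}$$

For an interval matrix, the sensitivity $\sigma$ can be taken as the largest half-width of an entry, because the Frobenius norm dominates $\|\cdot\|$.

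**Theorem 2.** *Let $P$ be $\kappa$-regular, and assume (6.1). Let $0<\varepsilon\le1$, $0<\alpha\le1/2$ and $L=\ln(1/\alpha)$. Then the cost (2.1) extrapolates from level $\beta=\min\{1/2,\alpha^\gamma\}$ to level $\alpha$ with accuracy $\varepsilon b$, where*

$$\gamma=C_1\left(\frac{\sigma^2L}{b^2}\right)^{\varepsilon/7} \tag{6.2}$$

*and $C_1$ depends only on $\kappa$. In particular, $\beta=1/2$ whenever $\sigma\le b$ and*

$$\alpha\ge\exp\big[-c(b/\sigma)^{\varepsilon/4}\big],\qquad c=(\ln2)/C_1. \tag{6.3}$$

**Remarks.** In the range (6.3), Algorithm 1 uses $\lceil\lg(1/\delta)\rceil$ plants. Equivalently, the rightmost eigenvalue has a stretched exponential upper tail about its median. The usual concentration inequalities do not give this, since eigenvalues of nonnormal matrices need not be convex or Lipschitz functions of the entries.

**Proof.** Take $C_1=4C^2e^{2C}$ and $R=b/\sigma$. If $\gamma\ge1$, then $\beta\le\alpha$ and there is nothing to prove. Otherwise $R^2/L>C_1^7$ and $\ln(1/\beta)\ge\gamma L$.

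Let $G=\{x\in X:\|A(x)\|\le2b\}$. Under any product measure on $[-1,1]^N$, a convex $\sigma$-Lipschitz function deviates from a median by at least $r$ with probability at most $4\exp(-r^2/16\sigma^2)$ (Talagrand, 1996a, Theorem 6.6). Applied to $\|A(x)\|$, this gives

$$P(X\setminus G)\le4e^{-R^2/16}\le\alpha/2.$$

For $x\in G$ and $|v|\le R$, we have $\|A(x+v)+E\|\le4b$. So condition (i) of Theorem 1 holds with $B=4b$.

Suppose $P\{u>q\}\le\beta$. Since $u\ge-3b$ on $G$ and $P(G)>1/2$, necessarily $q\ge-3b$. If $q\ge B$, then $u\le q$ on $G$ and we are done. Otherwise apply Theorem 1 at level $\alpha/2$. Since $\ln(2/\alpha)\le2L$,

$$\theta\le\frac{2C+\ln(2/\gamma)}{\ln\big(R^2/(2C^2L)\big)}=\frac{(\varepsilon/7)\ln(R^2/L)-\ln(2C^2)}{\ln(R^2/L)-\ln(2C^2)}\le\frac\varepsilon7.$$

As $B-q\le7b$, it follows that $P\{u>q+\varepsilon b\}\le\alpha/2+\alpha/2$.

Finally, $(\varepsilon/4)(1+\varepsilon/7)\le2\varepsilon/7$. Hence (6.3) implies $\gamma L\le C_1c=\ln2$, that is, $\beta=1/2$. □

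**Example.** Consider a real $n\times n$ interval matrix with $\|A_0\|\le1$, half-widths at most $n^{-1/2}$, and the uniform prior. At this scale the random part can be as large as the nominal matrix.

One can take $\sigma=n^{-1/2}$ and $b=9$. To check the latter, use a $1/4$-net of at most $9^n$ unit vectors. The norm of the random part is at most twice the largest value of its bilinear form on this net. By Hoeffding's inequality, it exceeds 8 with probability at most $81^ne^{-8n}<1/2$.

Now draw $\lceil\lg(1/\delta)\rceil$ matrices, and let $\hat u$ be the largest real part of any of their eigenvalues. With confidence $1-\delta$,

$$P\{a(A(x))>\hat u+9\varepsilon\}\le\exp(-cn^{\varepsilon/8}).$$

*Synthesis.* Let $\mathcal E=\{0\}$, and let the real $n\times n$ closed-loop matrix $A(x,y)$ be affine in $x$ and polynomial of degree at most $r\ge1$ in $y\in Y\subseteq\mathbb R^l$. Suppose (6.1) holds for every $y\in Y$.

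The condition $a(A(x,y))<q$ says that the $n$ Hurwitz determinants of $A(x,y)-qI$ are positive. Each has degree at most $rn^2$ in $(y,q)$. A Boolean formula in $k$ polynomial inequalities, of degree at most $r'$ in $l'$ parameters, defines a class of VC-dimension at most $2l'\lg(4er'k)$ (Vidyasagar, 2001, Theorem 3). Hence $d\le2(l+1)\lg(4ern^3)$.

In the range (6.3), Algorithm 2 therefore needs only

$$m=O\big(l\ln(2rn)+\ln(1/\delta)\big)$$

plants, whatever the value of $\alpha$ in that range.

## 7. Margins under linear fractional uncertainty

When the cost grows logarithmically, the quantities $R$ and $B$ can be eliminated.

**Theorem 3.** *Let $P$ be $\kappa$-regular. Let $u$ be plurisubharmonic on $\mathbb C^N$, with $u(z)\le c_u+\ln(1+|z|)$ for some finite $c_u$. For all $\varepsilon>0$ and $0<\alpha\le1/2$, the cost $u$ extrapolates from level $\beta=\min\{1/2,\alpha^\gamma\}$ to level $\alpha$ with accuracy $\varepsilon$, where*

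$$\gamma=C_2e^{-2\varepsilon} \tag{7.1}$$

*and $C_2$ depends only on $\kappa$.*

**Remarks.** The constant $c_u$ does not enter the conclusion. The theorem applies to the loop gain (2.2), and to $\ln\rho(A(x))$ for every affine family. For (2.2), with confidence $1-\delta$, the smallest disc margin seen by Algorithm 1, multiplied by $e^{-\varepsilon}$, is valid for all plants outside a set of probability $\alpha$.

Taking $\beta=1/2$ shows that the median margin exceeds the margin at level $\alpha$ by at most a factor $O(\sqrt{\ln(1/\alpha)})$. The log-concave inequalities cited in Section 1 give $O(\ln(1/\alpha))$.

The theorem also applies to $u=k^{-1}\ln|f|$ for a polynomial $f$ of any degree $k\ge1$. It gives

$$P\{|f|>t^k\operatorname{med}|f|\}\le2^{-t^2/C_2},\qquad t\ge1.$$

**Proof.** Take $C_2=e^{2C}$. As before, we may assume $\gamma<1$. Then $h=\ln(1/\beta)\ge\gamma L$, so that

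$$C+\tfrac12\ln(L/h)\le\varepsilon.$$

Suppose $P\{u>q\}\le\beta$. Apply Theorem 1 with $G=X$, $R$ large, and $B=c_u+\ln(1+\sqrt N+R)$. As $R\to\infty$,

$$\theta(B-q)\longrightarrow C+\tfrac12\ln(L/h).$$

Thus $P\{u>q+\varepsilon+\eta\}\le\alpha$ for every $\eta>0$. Let $\eta$ decrease to zero. □

## 8. Sample complexity considerations

By Theorems 2 and 3, Algorithm 1 needs at most $\lceil\max\{2,\alpha^{-\gamma}\}\ln(1/\delta)\rceil$ plants. One might hope to do much better with importance sampling or adaptive search. The next result covers every randomized algorithm that accesses $u$ only through its values at adaptively chosen points of $X$.

**Theorem 4.** *Let the prior be uniform, let $L=\ln(1/\alpha)\ge2$, and let $N=\lfloor L/2\rfloor$. Suppose such an algorithm makes at most $m$ evaluations and, for every cost in one of the classes below, returns a Type 3 near maximum to level $\alpha$ with probability at least $2/3$. Then $m\ge\frac16\alpha^{-\gamma_0}$, where:*

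*(a) for costs (2.1) satisfying (6.1) with $b=1$ and $\sigma^2L\le1$, and accuracy $\varepsilon\le1/6$,*

$$\gamma_0=\tfrac1{32}\left(\sigma^2L/16\right)^{12\varepsilon};$$

*(b) for costs $\ln\rho(A(x))$ with $A$ affine, and accuracy $\varepsilon>0$,*

$$\gamma_0=\tfrac1{32}e^{-2\varepsilon};$$

*(c) for costs (2.2) and accuracy $\varepsilon>0$, $\gamma_0$ is as in (b).*

**Proof.** Let $\omega$ be uniform on $\{\pm N^{-1/2}\}^N$, and put $r_0=\sqrt L/4\le\sqrt N/2$. For each fixed $\omega$, the event that every $x_i$ has the sign of $\omega_i$ and modulus above $1/2$ shows that

$$P\{\omega\cdot x>r_0\}\ge4^{-N}>\alpha. \tag{8.1}$$

For each fixed $x\in X$, Hoeffding's inequality gives

$$\Pr\nolimits_\omega\big\{|\omega\cdot x|>r|x|/\sqrt N\big\}\le2e^{-r^2/2}. \tag{8.2}$$

Note that $|x|/\sqrt N\le1$ on $X$.

In each case we choose $r$ and construct costs $u_*$ and $u_\omega$ with two properties. First, they agree wherever $|\omega\cdot x|\le r|x|/\sqrt N$. Second, $u_\omega(x)>\sup_Xu_*+\varepsilon$ wherever $\omega\cdot x>r_0$. By (8.1), no output is then correct for both.

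The queries made on $u_*$ do not depend on $\omega$. By (8.2), a run on $u_\omega$ with the same random bits is identical except with probability at most $2me^{-r^2/2}$. Success on both costs forces $2me^{-r^2/2}\ge1/3$, so that

$$m\ge\tfrac16e^{r^2/2}. \tag{8.3}$$

For (a), let $J_k(z)$ be the $k\times k$ matrix with ones on the superdiagonal, $z$ in the lower left corner, and zeros elsewhere. Its eigenvalues are the $k$th roots of $z$. Put

$$\zeta=\sigma r_0\le\tfrac14,\qquad k=\lceil\ln(1/\zeta)\rceil\le2\ln(1/\zeta),\qquad r=r_0e^{-6\varepsilon k}.$$

Take $\mathcal E=\{0\}$ and

$$A_\omega(x)=\operatorname{diag}\big((\sigma r)^{1/k},\,J_k(\sigma\,\omega\cdot x)\big).$$

Define $A_*$ in the same way with $J_k(0)$. Both families satisfy (6.1) with $b=1$, and both costs equal $(\sigma r)^{1/k}$ when $|\omega\cdot x|\le r$. The second property holds because

$$\zeta^{1/k}-(\sigma r)^{1/k}\ge e^{-1}(1-e^{-6\varepsilon})\ge\varepsilon.$$

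Finally, $r^2/2\ge(L/32)\zeta^{24\varepsilon}=\gamma_0L$.

For (b) and (c), put $r=r_0e^{-\varepsilon}$, so that $r^2/2=\gamma_0L$. In (b), use $A_\omega(x)=\operatorname{diag}(1,\omega\cdot x/r)$ and $A_*=\operatorname{diag}(1,0)$. In (c), take $\mathcal M=\{I\}$, and obtain $\Delta_\omega$ and $\Delta_*$ from these matrices by replacing the entry 1 with the block

$$\frac1{\sqrt N}\begin{pmatrix}0&x^{\mathsf T}\\x&0\end{pmatrix}.$$

This block is linear in $x$ and has spectral radius $|x|/\sqrt N$ on $X$. Both properties are immediate, and (8.3) completes the proof. □

Thus the power law in (6.2) and the rate $e^{-2\varepsilon}$ in (7.1) are both of the correct form.

Some regularity of the prior is also necessary. Consider the weighted adjacency matrix of a directed cycle of length $n$, in which $k$ edges have weights $\sigma(1+x_i)$ and the others have weight 1. Let $\sigma\le1/2$, and let the $x_i$ be independent random signs. The spectral radius and abscissa are zero with probability $1-2^{-k}$. Otherwise they equal $(2\sigma)^{k/n}$, which tends to 1 as $n\to\infty$. Hence Theorems 2 and 3 fail for priors on the vertices of the box.

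The constants $C_1$ and $C_2$ have not been optimized, and the values produced by the proofs are far too large for numerical use. For log-concave priors and moderate $\varepsilon$, the exponent $4e^{-\varepsilon}$ that follows from earlier work is smaller than (7.1). The present bounds should therefore be read as scaling laws.

## 9. Conclusions

For independent regular priors, the $1/\alpha$ cost of randomized robustness analysis can be reduced by giving up some accuracy, although the safe sets are not convex. The rate of exchange has been determined, up to constants in the exponents, for pole locations of affine families and for disc margins of linear fractional models. When the sensitivity to the parameters is small compared with the norm of the system, the number of sampled plants is independent of the risk level down to stretched exponentially small levels. This holds in synthesis as well as in analysis.

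It remains open to find constants of practical size, and to treat dependent priors such as the uniform distribution on a matrix ball.
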